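# RGZO: Response-Guided Zeroth-Order Optimization and the Exact Price of Forward-Only Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods train a network with forward passes alone. Recent methods such as AGZO read hidden activations to choose better perturbations, and it has been unknown how far this idea can go. We determine the limit exactly. Take a network with $L$ layers, hidden states of dimension $d$ and full-rank activations. Let a method read and overwrite every hidden state in $q\le d$ perturbed forward passes. The best worst-case ratio $\mathbb E\|\hat g\|^2/\|g\|^2$ of an unbiased gradient estimator is then

$$\kappa=1+\frac{L(d-q)}{q}.$$

A new estimator, RGZO, attains this value, and the lower bound covers all adaptive randomized methods. The formula extends to unequal widths and arbitrary activation ranks. It also governs learning: in regularized convex fine-tuning, forward-only training needs asymptotically exactly $\kappa$ times as many examples as backpropagation. If layer evaluations can be moved freely between layers, the optimal ratio is $\Theta(\min\{Ld/q,\ d^2/q^2\})$, and stable residual networks are already the hardest case.

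## 1. Introduction

Large language models are often fine-tuned on hardware that can run inference but cannot afford, or does not support, a backward pass. ZO optimization serves this setting by estimating gradients from perturbed forward passes (Malladi et al., 2023). Its weakness is variance. When a pass reveals only the loss, the variance grows linearly with the number of parameters, and this is unavoidable (Duchi et al., 2015).

A forward pass reveals much more than the loss. Lin et al. (2026) use the fact that the gradient of a linear layer lies in a subspace determined by its input activations. Their method, AGZO, perturbs inside that subspace, and under a spectral condition it provably aligns with the gradient better than isotropic perturbation. Their analysis compares two particular estimators. It leaves open the question behind the method: **how close to backpropagation can a method get by looking inside its forward passes?**

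Classical lower bounds do not answer this. A perturbed pass exposes the change in every hidden state, which we call the *response*. With depth $L$ and width $d$, one pass yields about $Ld$ new numbers, as many as there are unknown error signals in the network. Counting alone would permit a constant number of passes to replace backpropagation.

We answer the question for all methods that learn about a layer by running it. Our contributions are the following.

- **An optimal estimator.** RGZO carries $q$ perturbations through the network and resamples them at each layer using the observed responses. It is unbiased on every network (Proposition 5.1).
- **An exact lower bound.** No method improves on RGZO in the worst case, even in the constant. A rescaling of RGZO is also exactly optimal among biased estimators (Theorem 5.2).
- **The optimal use of total computation.** For a freely allocated budget, we find the optimal variance up to absolute constants, for all activation ranks. The hard networks are residual networks with random orthogonal weights (Theorem 5.3).
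- **The exact price of learning.** The same quantities determine the minimax sample complexity of training (Theorem 5.4).

For uniform width $d$, full-rank activations and $2\le q\le d$, the results read as follows.

| Information available | Optimal $\mathbb E\lVert\hat g\rVert^2/\lVert g\rVert^2$ |
|---|---|
| Clean activations and $q$ perturbed losses, as in AGZO | $Ld/q$ (classical) |
| All hidden states in $q$ perturbed passes | $1+L(d-q)/q$ |
| Any $qL$ layer evaluations | $\Theta(\min\{Ld/q,\ d^2/q^2\})$ |
| Backpropagation | $1$ |

## 2. Background: Forward-Only Gradient Estimation

### 2.1 Methods That Read the Loss

MeZO uses isotropic perturbations (Malladi et al., 2023), and LOZO uses random low-rank ones (Chen et al., 2025). Node perturbation (Ren et al., 2023) and gradient guessing (Singhal et al., 2023) use activations to shrink the search space. AGZO brings this principle to LLM fine-tuning. Later work refines the choice of subspace (Dong et al., 2026; Xie et al., 2026) or the spectrum of the perturbation (Hübotter et al., 2026). In these refinements, as in AGZO, the feedback from a perturbation is a change in the loss.

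### 2.2 Methods That Read Hidden Responses

Dalm et al. (2023) correlate the change in the loss with the change in hidden activity, which gives a biased estimator. With large budgets, responses give the exact gradient. Cao et al. (2026) use $O(dL\log L)$ layer evaluations, and $dL$ suffice if every Jacobian is accumulated column by column (Griewank and Walther, 2008).

The closest algorithms to ours come from online training of recurrent networks. UORO (Tallec and Ollivier, 2018) and OK (Benzing et al., 2019) carry an unbiased low-rank sketch forward and recompress it at every step. RGZO borrows this scheme. Benzing et al. prove that their compression is optimal for one step, within a fixed sketch format. RGZO uses a different basis and different probabilities, and its optimality holds end to end against all algorithms.

### 2.3 Limitations of Existing Lower Bounds

Black-box ZO lower bounds (Duchi et al., 2015) allow one number per pass. Lower bounds for transpose-free linear algebra (Halikias et al., 2026) allow vector answers but concern a single matrix. To our knowledge, no previous result gives the optimal error when all the layers of a deep network can be observed.

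## 3. Structural Analysis of Gradients and Responses

### 3.1 Networks and Forward Queries

On input $z_0$, a network computes states $z_\ell\in\mathbb R^{n_\ell}$ and a scalar loss:

$$z_\ell=\phi_\ell(z_{\ell-1})+\Psi_\ell(z_{\ell-1})\,w_\ell\quad(1\le \ell\le L),\qquad f=z_{L+1}=\phi_{L+1}(z_L).$$

All maps are continuously differentiable. A state contains everything passed to later layers, including any residual stream.

We call the matrix $\Psi_\ell=\Psi_\ell(z_{\ell-1})$ the *activation operator*. Write $k_\ell\ge1$ for its rank and $K=\sum_\ell k_\ell$. For a linear layer with input activations $H_\ell$, the operator is $W_\ell\mapsto W_\ell H_\ell$, and $k_\ell=d_{\rm out}\operatorname{rank}(H_\ell)$. *Full rank* means $k_\ell=n_\ell$.

Let $J_\ell=\partial z_{\ell+1}/\partial z_\ell$. The gradient $g=(g_1,\dots,g_L)$ satisfies

$$a_{L+1}=1,\qquad a_\ell=J_\ell^\top a_{\ell+1},\qquad g_\ell=\Psi_\ell^\top a_\ell. \tag{1}$$

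The last identity is the factorization on which AGZO rests.

A clean pass reveals every $z_\ell$ and $\Psi_\ell$. The Jacobians are unknown. Running the next layer at $z_\ell+\mu v$ reveals $J_\ell v$ as $\mu\to0$. We work in this limit, as Lin et al. do in their alignment analysis. Our hard networks have affine layers, so the lower bounds also hold for perturbations of any size.

After the clean pass, we consider three budgets.

- **Loss model:** $q$ directional derivatives of the loss, with respect to weights or states.
- **Pass model:** at most $q$ products $J_\ell v$ for each $\ell$. This covers $q$ perturbed passes in which all states can be read and overwritten.
- **Pooled model:** at most $qL$ such products in total.

Queries may be randomized, adaptive and made in any order. Other computation and memory are unrestricted.

The *variance factor* of an unbiased estimator is the smallest $\kappa$ such that $\mathbb E\|\hat g\|^2\le\kappa\|g\|^2$ for all Jacobians. Let $\kappa_{\rm loss}$, $\kappa_{\rm pass}$ and $\kappa_{\rm pool}$ be the optimal factors. The first is classical:

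$$\kappa_{\rm loss}=\max\{1,K/q\}. \tag{2}$$

Appendix A.1 recalls the argument.

### 3.2 One Measurement Serves Several Layers

Equation (1) implies

$$\langle a_\ell,v\rangle=\langle a_{\ell+1},J_\ell v\rangle. \tag{3}$$

Once $J_\ell v$ has been observed, a measurement of $a_{\ell+1}$ along it is also a measurement of $a_\ell$ along $v$. Each of the $q$ responses therefore removes one unknown at each interface between layers. At width $d$, this leaves $Ld-(L-1)q$ unknowns, of which the loss measures $q$.

For example, let $L=d=2$, $q=1$ and $\Psi_\ell=I$. Perturb a random coordinate of the first state and observe the response $y$, say nonzero. Continue along $y$ with probability $2/3$, and orthogonally to $y$ otherwise. Each coordinate of $a_1$ is measured with probability $1/3$. The two components of $a_2$ are measured with probabilities $2/3$ and $1/3$. Inverse-probability weighting gives variance factor $3$, whereas $\kappa_{\rm loss}=4$.

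## 4. Response-Guided Zeroth-Order Optimization

### 4.1 RGZO Algorithm

Assume $1\le q<\min_{\ell\le L} n_\ell$. Start from $N_0=q_0=0$ and $\kappa_0=1$, and define

$$\nu_\ell=\min\{k_\ell,\ n_\ell-q_{\ell-1}\},\quad N_\ell=N_{\ell-1}+\nu_\ell,\quad q_\ell=\min\{q,N_\ell\},\quad \kappa_\ell=\frac{N_\ell}{q_\ell}. \tag{4}$$

Here $\nu_\ell\ge1$ counts the new unknowns at layer $\ell$. Put $m_\ell=q_{\ell-1}+\nu_\ell$. Then $q_\ell=\min\{q,m_\ell\}$, and $\kappa_\ell=\max\{1,N_\ell/q\}$ is nondecreasing.

**Algorithm 1 (RGZO).** For $\ell=1,\dots,L$:

1. Form $X_\ell=\begin{bmatrix}B_{\ell-1}Y_{\ell-1}^\top\\ \Psi_\ell^\top\end{bmatrix}$, with an empty upper block if $\ell=1$. Let $P$ project onto the coordinates of the upper block.
2. Choose an orthonormal basis of the column space of $X_\ell$ that diagonalizes the form $u\mapsto\|Pu\|^2$, in decreasing order of eigenvalue. Pad it with zero vectors to obtain $u_1,\dots,u_{m_\ell}$.
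3. Draw a set $S$ of exactly $q_\ell$ indices with inclusion probabilities
$$\pi_i=\kappa_{\ell-1}/\kappa_\ell\quad(i\le q_{\ell-1}),\qquad \pi_i=1/\kappa_\ell\quad(i>q_{\ell-1}).$$
4. Set $B_\ell=[u_i/\pi_i]_{i\in S}$ and $V_\ell=[X_\ell^\top u_i]_{i\in S}$. Query $Y_\ell=J_\ell V_\ell$.

Return $\hat g=B_LY_L^\top$.

Step 2 is possible because $\operatorname{rank}X_\ell\le\min\{q_{\ell-1}+k_\ell,n_\ell\}=m_\ell$.

The probabilities in Step 3 are those of reservoir sampling (Chao, 1982). They lie in $(0,1]$ and sum to $(N_{\ell-1}+\nu_\ell)/\kappa_\ell=q_\ell$. To realize them, lay intervals of lengths $\pi_i$ end to end on $[0,q_\ell)$, and select those hit by a uniformly shifted copy of the integers (Madow, 1949).

### 4.2 Memory Usage Analysis

The $q$ perturbed passes run together in one sweep, and their states are overwritten between layers. The method holds these states and the matrix $B_\ell$. Written in bases of the activation subspaces, $B_\ell$ has at most $Kq$ entries. Step 2 needs additional workspace.

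RGZO therefore does not have inference-level memory when $q$ is large. Its role is to identify what the information in $q$ passes makes possible. The lower bounds hold for every memory budget.

## 5. Provable Optimality of RGZO

### 5.1 The Exact Variance of Forward-Only Estimation

**Proposition 5.1.** *On every network with activation ranks at most $k_\ell$, RGZO satisfies $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le\kappa_L\|g\|^2$.*

*Proof.* See Appendix A.2. ∎

Our main result is that this guarantee cannot be improved.

**Theorem 5.2.** *Let $1\le q<\min_{\ell\le L} n_\ell$, and fix any activation operators of ranks $k_\ell$.*

*(a) With $N_L$ defined by (4),*
$$\kappa_{\rm pass}=\max\{1,N_L/q\}.$$

*(b) Among all estimators in the pass model, biased or not, the smallest $\eta$ such that $\mathbb E\|\hat g-g\|^2\le\eta\|g\|^2$ for all Jacobians is $1-1/\kappa_{\rm pass}$. It is attained by dividing the RGZO estimate by $\kappa_{\rm pass}$.*

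*Proof.* See Appendix A.3. ∎

If $q\ge\max_\ell n_\ell$, all Jacobians can be read off and $\kappa_{\rm pass}=1$. Hence for $n_\ell=k_\ell=d$,

$$\kappa_{\rm pass}=1+\frac{L(d-q)}q\qquad(1\le q\le d). \tag{5}$$

In general $\nu_\ell\ge k_\ell(1-q/n_\ell)$. Responses thus improve on the loss model by at most a factor of two until the number of passes reaches half the smallest state dimension. If $q\le n_\ell-k_\ell$ for all $\ell$, they give no improvement at all.

This also gives an optimality guarantee for AGZO. With the whole activation subspace and $q=1$, its Gaussian estimator has variance factor $K+2$. Theorem 5.2 shows that no use of the hidden states can bring this below $K-L+1$. For a truncated subspace, the same statement applies to the projected gradient after restricting $\Psi_\ell$.

### 5.2 Pooled Budgets and Stable Networks

Theorem 5.2 gives every layer the same budget, and its hard networks have large Jacobians. The next result removes both features.

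**Theorem 5.3.** *Let $L\ge4$, $n_\ell=n$, $k_\ell=k$ and $2\le q\le n$. For an absolute constant $c>0$,*

$$c\,\bar\kappa\le\kappa_{\rm pool}\le9\,\bar\kappa,\qquad \bar\kappa=\max\Big\{1,\ \min\Big\{\frac{Lk}q,\ \frac{n^2}{q^2}\Big\}\Big\}.$$

*The lower bound holds even for residual networks in which each $\Psi_\ell$ is a coordinate embedding and $\|J_j\cdots J_i\|\le\sqrt2$ for all $i\le j$.*

*Proof.* See Appendix A.4. ∎

There is a threshold at $q\asymp n^2/(Lk)$. Below it, loss-only methods are optimal up to constants, even on stable networks. Above it, the optimal factor is independent of depth and falls as $1/q^2$.

### 5.3 The Exact Price of Learning

A training algorithm need not estimate each gradient well, since it can combine information across examples. We show that this does not help asymptotically.

An example $\xi$ specifies an input and the maps of Section 3.1. The state dimensions are $n_\ell$, the activation ranks are at most $k_\ell$, and $w_\ell$ has at least $k_\ell$ coordinates. Fix $G,\beta,\lambda>0$. Consider all distributions of examples such that:

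- $F(w)=\mathbb Ef(w;\xi)$ is convex, with $\beta$-Lipschitz gradient $\nabla F(w)=\mathbb E\nabla f(w;\xi)$;
- $\mathbb E\|\nabla f(w;\xi)\|^2\le G^2$ for all $w$.

The minimizer $w^*$ of $F(w)+\frac\lambda2\|w\|^2$ lies in the ball $\mathcal W=\{\|w\|\le G/\lambda\}$.

A learner receives $T$ independent examples. On each, it makes one clean pass at weights of its choice in $\mathcal W$ and spends its query budget there. It may interleave examples and return to earlier ones. Let $R_T$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$.

**Theorem 5.4.** *In the pass model, with $q<\min_{\ell\le L} n_\ell$ or $q\ge\max_\ell n_\ell$,*

$$\lim_{T\to\infty}T R_T=\kappa_{\rm pass}\,\frac{G^2}{\lambda^2}.$$

*The same holds with $\kappa_{\rm loss}$ in the loss model, and with $1$ for backpropagation. In the pooled model, under the assumptions of Theorem 5.3, the lower and upper limits lie between $c\bar\kappa G^2/\lambda^2$ and $9\bar\kappa G^2/\lambda^2$.*

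*Proof.* See Appendix A.5. ∎

Combining this with (2) and (5) gives the total cost of training.

**Corollary 5.5.** *Let $n_\ell=k_\ell=d$, with $q\le d$ perturbed passes per example. As $\varepsilon\to0$, the budget $qT$ that is necessary and sufficient for mean squared error $\varepsilon$ is*

$$(1+o(1))\,\big(Ld-(L-1)q\big)\,\frac{G^2}{\lambda^2\varepsilon}.$$

*In the loss model it is $(1+o(1))\,Ld\,G^2/(\lambda^2\varepsilon)$ for every such $q$.*

## 6. Conclusions

Clean activations reduce the dimension of ZO estimation to $K$, as AGZO exploits. Responses reduce it further to exactly $N_L$, and nothing else in the forward passes helps in the worst case. At full rank, responses can save a factor equal to the depth. In the pass model, that saving requires nearly as many passes per example as the width.

The results concern methods that access layers by evaluation. A method that applies a known transposed Jacobian is outside the model. The exact value for $\min_\ell n_\ell\le q<\max_\ell n_\ell$ remains open, as does the exact value under a bound on the Jacobians. We have not evaluated RGZO experimentally.

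# Appendix

## A. Proofs

### A.1 Hard Priors

**Normalization.** Apply the singular value decomposition to $\Psi_\ell$. After an invertible change of state coordinates and an orthogonal change of weight coordinates, $g_\ell$ consists of $k_\ell$ coordinates of $a_\ell$, chosen as we like, padded with zeros. These changes are known to the method and preserve query counts and $\|g\|$. So only the ranks matter.

In the lower bounds we take such constant operators $\Psi_\ell$, together with $\phi_1=0$, $\phi_{\ell+1}(z)=J_\ell z$ and $w=0$. The clean pass then says nothing about the Jacobians.

**Transcripts.** The transcript $\tau$ consists of the method's internal randomness, queries and answers. For a square-integrable random vector $h$, define

$$I(h)=\sup_{\text{methods}}\ \mathbb E\,\big\|\mathbb E[h\mid\tau]\big\|^2 .$$

By Jensen's inequality, enlarging a transcript can only increase this expectation. We may therefore orthonormalize the queries to each matrix, drop redundant ones and add extra ones.

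We use the standard effect of adaptive queries on rotation-invariant matrices (compare Sun et al., 2019). Independent matrices remain independent given $\tau$. Suppose one of them has received orthonormal queries $V$ and returned $Y$. Let the columns of $U$ complete $V$ to an orthonormal basis.

- **(G)** A matrix with i.i.d. $\mathcal N(0,M^2)$ entries is conditionally distributed as $YV^\top+ZU^\top$, where $Z$ has i.i.d. $\mathcal N(0,M^2)$ entries.
- **(H)** A Haar orthogonal matrix has conditional mean $YV^\top$. Its answer to a new orthonormal query is uniform on the unit sphere of $\operatorname{col}(Y)^\perp$.

These facts follow by induction on the queries. Each query is determined by the preceding transcript, and its answer involves only one matrix.

**Definition A.1.** A *hard prior of level $\kappa$* is a law of $J=(J_1,\dots,J_L)$ together with a vector $h=h(J)$ such that $g$ and $h$ are square-integrable, $(g,h)$ has the same law as $(-g,-h)$, and

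$$A:=\mathbb E\langle g,h\rangle>0,\qquad I(h)\le\frac{A^2}{\kappa\,\mathbb E\|g\|^2}.$$

With $h=g$, any symmetric law with $0<\mathbb E\|g\|^2<\infty$ has level $1$ in every model, including backpropagation.

**Lemma A.2.** *If a hard prior of level $\kappa$ exists, every unbiased estimator has variance factor at least $\kappa$.*

*Proof.* For an estimator with factor $\kappa'$, unbiasedness given $J$ and Cauchy–Schwarz yield

$$A=\mathbb E\langle\hat g,h\rangle=\mathbb E\langle\hat g,\mathbb E[h\mid\tau]\rangle\le\sqrt{\kappa'\,\mathbb E\|g\|^2\,I(h)}\le A\sqrt{\kappa'/\kappa}.\qquad∎$$

**Proof of (2).** For the upper bound, sample $\min\{q,K\}$ of the $K$ coordinates of $g$ without replacement and rescale.

For the lower bound, let $g\sim\mathcal N(0,I_K)$. Let $a_\ell$ be $g_\ell$ padded with zeros, and set $J_\ell=a_{\ell+1}a_\ell^\top/\|a_{\ell+1}\|^2$. Each query in the loss model returns a linear functional of $g$. By (G), the posterior covariance has trace at least $K-q$. Thus $I(g)\le\min\{q,K\}$, and the prior has level $\max\{1,K/q\}$. ∎

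### A.2 Variance of RGZO (Proposition 5.1)

Let $g_{\le\ell}=(g_1,\dots,g_\ell)$. Using (3), define

$$\hat g_{\le\ell}=B_\ell V_\ell^\top a_\ell=B_\ell Y_\ell^\top a_{\ell+1}.$$

We show by induction that $\mathbb E\hat g_{\le\ell}=g_{\le\ell}$ and $\mathbb E\|\hat g_{\le\ell}\|^2\le\kappa_\ell\|g_{\le\ell}\|^2$. The case $\ell=0$ is empty, and $\hat g_{\le L}=\hat g$.

**Step 1 (mean).** Condition on the first $\ell-1$ rounds, and put $c_i=\langle u_i,X_\ell a_\ell\rangle$. Then

$$X_\ell a_\ell=(\hat g_{\le\ell-1},g_\ell)=\sum_ic_iu_i,\qquad \hat g_{\le\ell}=\sum_{i\in S}\frac{c_i}{\pi_i}u_i .$$

So $\hat g_{\le\ell}$ has conditional mean $(\hat g_{\le\ell-1},g_\ell)$ and conditional second moment $\sum_ic_i^2/\pi_i$.

**Step 2 (second moment).** Let $\lambda_i=\|Pu_i\|^2\in[0,1]$. By the choice of basis,

$$\|\hat g_{\le\ell-1}\|^2=\sum_i\lambda_ic_i^2,\qquad\|g_\ell\|^2=\sum_i(1-\lambda_i)c_i^2 .$$

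The upper block of $X_\ell$ has rank at most $q_{\ell-1}$, so $\lambda_i=0$ for $i>q_{\ell-1}$. Since also $\kappa_{\ell-1}\ge1$, every $i$ satisfies

$$\frac1{\pi_i}\le\lambda_i\frac{\kappa_\ell}{\kappa_{\ell-1}}+(1-\lambda_i)\kappa_\ell .$$

The conditional second moment is therefore at most $\frac{\kappa_\ell}{\kappa_{\ell-1}}\|\hat g_{\le\ell-1}\|^2+\kappa_\ell\|g_\ell\|^2$. Taking expectations completes the induction. ∎

### A.3 The Exact Lower Bound (Theorem 5.2)

Proposition 5.1 gives the upper bound in (a). Expanding the square gives $\mathbb E\|\hat g/\kappa_L-g\|^2\le(1-1/\kappa_L)\|g\|^2$, which is the upper bound in (b).

For the lower bounds, we construct a prior under which the responses reveal essentially only the linear constraints (3). Fix $\epsilon\in(0,1)$ and write $N=N_L$.

Only the first $m_\ell$ coordinates of state $\ell$ are used. Thus $J_\ell$ is an $m_{\ell+1}\times m_\ell$ matrix padded with zeros, where $m_{L+1}=1$. We identify $g_\ell$ with $P_\ell a_\ell$, where $P_\ell$ is a coordinate projector on $\mathbb R^{m_\ell}$ of rank $\min\{k_\ell,m_\ell\}\ge\nu_\ell$.

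**Step 1 (law of the error signals).** For $t_\ell>0$, put $\Lambda_\ell=P_\ell+t_\ell I$ and define a density on $\mathbb R^{m_\ell}$ by

$$\rho_\ell(a)=\frac1{\mathcal Z_\ell(t_\ell)}\,\|a\|^{-q_{\ell-1}}\exp\big(-\tfrac12a^\top\Lambda_\ell a\big).$$

In polar coordinates the radial power is $r^{\nu_\ell-1}$. So the density is integrable, and $a^\top\Lambda_\ell a\sim\chi^2_{\nu_\ell}$.

We claim that $t_\ell$ can be chosen with $t_\ell\,\mathbb E\|a\|^2\le\epsilon/L$. Integrating out the radius gives, for every $\gamma\in(0,1/2)$,

$$\mathcal Z_\ell(t)=C\int_{\mathbb S^{m_\ell-1}}(\|P_\ell u\|^2+t)^{-\nu_\ell/2}\,du\le Ct^{-\gamma}\int_{\mathbb S^{m_\ell-1}}\|P_\ell u\|^{2\gamma-\nu_\ell}\,du .$$

The last integral is finite because $\nu_\ell-2\gamma<\operatorname{rank}P_\ell$. On the other hand, $t\,\mathbb E\|a\|^2=-2t(\log\mathcal Z_\ell)'(t)$. If this exceeded $\epsilon/L$ throughout $(0,1]$, we would have $\mathcal Z_\ell(t)\ge\mathcal Z_\ell(1)\,t^{-\epsilon/(2L)}$. That contradicts the upper bound for small $\gamma$, proving the claim.

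With these choices and $a_\ell\sim\rho_\ell$,

$$\sum_\ell t_\ell\,\mathbb E\|a_\ell\|^2\le\epsilon,\qquad N-\epsilon\le\mathbb E\|g\|^2\le N. \tag{6}$$

**Step 2 (law of the Jacobians).** Let $\Gamma$ be the law under which all entries of all $J_\ell$ are independent $\mathcal N(0,M^2)$. Write $\varphi_j(\cdot\,;\sigma)$ for the density of $\mathcal N(0,\sigma^2I_j)$. Put $\sigma_\ell=M\|a_{\ell+1}\|$, which is positive almost surely.

Under $\Gamma$, the sequence $a_L,\dots,a_1$ is a Markov chain with transition densities $\varphi_{m_\ell}(a_\ell;\sigma_\ell)$. Define the prior $\mathbb P$ by

$$\frac{d\mathbb P}{d\Gamma}=\prod_{\ell=1}^L\frac{\rho_\ell(a_\ell)}{\varphi_{m_\ell}(a_\ell;\sigma_\ell)}. \tag{7}$$

Under $\mathbb P$, the $a_\ell$ are independent with densities $\rho_\ell$, for every $M$. In particular (6) holds and $g$ is symmetric.

**Step 3 (posterior).** Fix a method. We may assume that it makes exactly $q_\ell=\min\{q,m_\ell\}$ orthonormal queries $V_\ell$ to $J_\ell$, with answers $Y_\ell$. By (G), under $\Gamma(\cdot\mid\tau)$,

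$$a_\ell=V_\ell Y_\ell^\top a_{\ell+1}+U_\ell\zeta_\ell,\qquad\zeta_\ell=Z_\ell^\top a_{\ell+1}\in\mathbb R^{m_\ell-q_\ell}.$$

The vector $\zeta=(\zeta_1,\dots,\zeta_L)$ has conditional density $\prod_\ell\varphi_{m_\ell-q_\ell}(\zeta_\ell;\sigma_\ell)$. Given $\tau$, the vector $a=(a_1,\dots,a_L)$ is an injective affine function of $\zeta$. The dimension of $\zeta$ is

$$D=\sum_\ell(q_{\ell-1}+\nu_\ell-q_\ell)=N-q_L .$$

The Gaussian density factors as $\varphi_{m_\ell}(a_\ell;\sigma_\ell)=\varphi_{q_\ell}(V_\ell^\top a_\ell;\sigma_\ell)\,\varphi_{m_\ell-q_\ell}(\zeta_\ell;\sigma_\ell)$. By Bayes' rule and (7), the density of $\zeta$ under $\mathbb P(\cdot\mid\tau)$ is therefore proportional to

$$\prod_\ell\frac{\rho_\ell(a_\ell)}{\varphi_{q_\ell}(V_\ell^\top a_\ell;\sigma_\ell)}\ \propto\ \prod_\ell\rho_\ell(a_\ell)\,\|a_{\ell+1}\|^{q_\ell}\exp\Big(\frac{\|V_\ell^\top a_\ell\|^2}{2\sigma_\ell^2}\Big).$$

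The factor $\|a_{\ell+1}\|^{q_\ell}$ cancels the singular factor in $\rho_{\ell+1}$. No power remains at either end, since $q_0=0$ and $a_{L+1}=1$. The posterior density is thus proportional to

$$\omega^{-1}\exp\Big(-\frac12\sum_\ell a_\ell^\top\Lambda_\ell a_\ell\Big),\qquad\omega=\exp\Big(-\sum_\ell\frac{\|V_\ell^\top a_\ell\|^2}{2M^2\|a_{\ell+1}\|^2}\Big)\in(0,1].$$

**Step 4 (removing $\omega$).** Let $\widetilde{\mathbb P}$ have density $\omega/\mathbb E\omega$ with respect to $\mathbb P$. Under $\widetilde{\mathbb P}(\cdot\mid\tau)$, the vector $\zeta$ is exactly Gaussian.

Write $a=a^0+E\zeta$ and $\Lambda=\operatorname{diag}(\Lambda_\ell)$. The conditional covariance of $a$ is $\Sigma=E(E^\top\Lambda E)^{-1}E^\top$, so $\operatorname{tr}(\Lambda\Sigma)=D$. Hence, for every function $\hat g$ of $\tau$, the nonnegative variable

$$\Xi=\|g-\hat g\|^2+\sum_\ell t_\ell\|a_\ell\|^2$$

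satisfies $\widetilde{\mathbb E}\,\Xi\ge D$. It follows that $\mathbb E\,\Xi\ge\mathbb E[\omega\,\Xi]\ge D\,\mathbb E\omega$. Moreover,

$$\mathbb E\omega\ge\mathbb E\exp\Big(-\sum_\ell\frac{\|a_\ell\|^2}{2M^2\|a_{\ell+1}\|^2}\Big).$$

The right side does not depend on the method. It tends to $1$ as $M\to\infty$, because the law of $a$ does not depend on $M$. For large $M$, (6) therefore gives, for all methods simultaneously,

$$\mathbb E\|g-\hat g\|^2\ge N-q_L-2\epsilon. \tag{8}$$

**Step 5 (conclusion).** An estimator with relative error $\eta$ satisfies $\eta N\ge N-q_L-2\epsilon$, by (6) and (8). Letting $\epsilon\to0$ proves (b).

Taking $\hat g=\mathbb E[g\mid\tau]$ in (8) gives $I(g)\le q_L+2\epsilon$. So $\mathbb P$, with $h=g$, is a hard prior of level $(N-\epsilon)/(q_L+2\epsilon)$. This tends to $\kappa_L$, and Lemma A.2 proves (a). ∎

### A.4 Pooled Budgets (Theorem 5.3)

**Upper bound.** The loss-model estimator uses at most $qL$ products and has factor $\max\{1,Lk/q\}$. It remains to achieve $9n^2/q^2$.

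Split the layers into consecutive segments of length $\lfloor qL/(2n)\rfloor+1$, the last possibly shorter. There are at most $3n/q$ segments. Choose one uniformly, and read its internal Jacobians in full with at most $qL/2$ products. If $j$ is its last layer, the gradient of the segment is $Xa_j$ for a known matrix $X$ of rank at most $n$.

Take an orthonormal basis of the column space of $X$, padded with zeros to $n$ vectors. Sample $\lfloor q/2\rfloor$ of them uniformly without replacement. For each sampled $u$, compute $\langle u,Xa_j\rangle=J_L\cdots J_jX^\top u$ with at most $L$ products.

The total cost is at most $qL$. Inverse-probability weighting is unbiased and has factor at most $(3n/q)(n/\lfloor q/2\rfloor)\le9n^2/q^2$.

**Lower bound.** Here $C$ and $c$ denote absolute constants that may change from line to line.

**Step 1 (the network).** Put

$$p=\lfloor n/2\rfloor,\quad k'=\min\{k,p\},\quad s=\min\{\lfloor p/k'\rfloor,\lfloor L/4\rfloor\},\quad b=\lfloor L/(4s)\rfloor .$$

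Then $p\ge n/3$, $k'\ge k/3$ and $L/8\le bs\le L/4$. Write a state as $(e,x)\in\mathbb R^p\times\mathbb R^p$, ignoring one coordinate if $n$ is odd. The vector $x$ is the residual stream. All matrices $O$ below are independent and Haar orthogonal.

The network starts with $b$ branches of $2s$ layers each. In branch $j$:

- the first $s$ Jacobians are the identity;
- the next $s-1$ are $(e,x)\mapsto(O_{j,i}e,x)$, for $i=1,\dots,s-1$;
- the last is $(e,x)\mapsto(0,x+O_{j,s}e)$.

The remaining layers, at least $L/2$ of them, form the tail. There $J_\ell(e,x)=(0,O_\ell x)$, except that $J_L$ returns the first coordinate of $O_Lx$.

Every product of consecutive Jacobians has norm at most $\sqrt2$. Indeed, only the end of a branch can increase a norm, by at most $\sqrt2$, and $e$ stays zero afterwards.

Each $\Psi_\ell$ embeds $k$ coordinates. At the $i$-th layer of a branch, for $i\le s$, these include the $i$-th group of $k'$ coordinates of $e$.

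Let $y_{L+1}$ be the first basis vector of $\mathbb R^p$, and let $y_\ell=O_\ell^\top y_{\ell+1}$ along the tail. Write $y$ for this vector at the first tail layer. The designated entries of $g$ in branch $j$ are the first $sk'$ coordinates of $O_{j,1}^\top\cdots O_{j,s}^\top y$. Let $h$ keep these entries of $g$ and set the others to zero.

Each half of each $a_\ell$ is either zero or a uniformly distributed unit vector. Therefore

$$\mathbb E\|g\|^2\le\frac{Lk}p,\qquad A=\frac{bsk'}p\ge\frac{Lk}{24p}. \tag{9}$$

Replacing $O_L$ by $-O_L$ shows that $(g,h)$ is symmetric.

Each Jacobian query can be answered with at most one product with one matrix $O$. We grant the method these products, so that (H) applies. Write $Y_\ell$ and $Y_{j,i}$ for the answers of $O_\ell$ and $O_{j,i}$, and put $\bar y=\mathbb E[y\mid\tau]$.

**Step 2 (the tail hides $y$).** By (H) and conditional independence, every tail layer $\ell$ satisfies

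$$\|\bar y\|\le\big\|Y_\ell^\top\mathbb E[y_{\ell+1}\mid\tau]\big\|.$$

Call a tail layer *light* if it receives at most $4q$ queries. Fewer than $L/4$ layers receive more, so at least half of the tail is light. Averaging over the light layers and applying Jensen's inequality gives

$$\mathbb E\|\bar y\|^4\le2\max_{\ell\in\text{tail}}\mathbb E\big[\mathbf 1\{\ell\text{ light}\}\,\|Y_\ell^\top y_{\ell+1}\|^4\big].$$

Fix $\ell$ and put $r=\min\{4q,p\}$. After the method stops, add queries to $O_\ell$ until it has received at least $r$. Given all the other matrices, its first $r$ answers form a uniformly random orthonormal frame. The projection of the unit vector $y_{\ell+1}$ onto this frame has fourth moment $r(r+2)/(p(p+2))\le24q^2/p^2$. Hence

$$\mathbb E\|\bar y\|^4\le48\,q^2/p^2. \tag{10}$$

**Step 3 (branch responses are spread out).** Fix a position $i\le s$. Define

$$R_{j,i}=O_{j,s}\cdots O_{j,i+1},\qquad S_i=\sum_jR_{j,i}Y_{j,i}Y_{j,i}^\top R_{j,i}^\top .$$

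Let $Q_i$ be the total number of queries to $O_{1,i},\dots,O_{b,i}$, so that $\sum_iQ_i\le qL$.

Let $S_i'$ retain only the first $\lceil p/2\rceil$ answers of each matrix. At most $2Q_i/p$ of these matrices have further answers, and each contributes a projector. Thus $\|S_i\|\le\|S_i'\|+2Q_i/p$.

Condition on all matrices other than $O_{1,i},\dots,O_{b,i}$. This fixes the $R_{j,i}$. Given the past, each rotated answer $v$ counted in $S_i'$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. For a unit vector $u$, the even moments of $\langle u,v\rangle$ are then at most those of $\mathcal N(0,2/p)$. So the conditional mean of $\exp(p\langle u,v\rangle^2/8)$ is at most $\sqrt2$. The resulting supermartingale has bounded length and gives

$$\mathbb E\big[2^{-Q_i/2}\exp(p\,u^\top S_i'u/8)\big]\le1 .$$

The sphere has a $1/4$-net of size at most $9^p$, and $\|S_i'\|\le2\max_u u^\top S_i'u$ over this net (Vershynin, 2018, Chapter 4). Hence

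$$\mathbb E\big[2^{-Q_i/2}\exp(p\|S_i'\|/16)\big]\le9^p .$$

Put $\Delta_i=(\|S_i'\|-8Q_i\ln2/p)_+$. Markov's inequality gives $\mathbb P(\Delta_i>16\ln9+t)\le e^{-t/16}$, so $\mathbb E\Delta_i^2\le C$. Also $\|S_i\|\le\Delta_i+8Q_i/p$. For $\bar S=\frac1s\sum_iS_i$, we conclude that

$$\big(\mathbb E\|\bar S\|^2\big)^{1/2}\le C\Big(1+\frac{qL}{sp}\Big). \tag{11}$$

**Step 4 (conclusion).** For every branch $j$ and position $i$, (H), conditional independence and Jensen's inequality give

$$\big\|\mathbb E[O_{j,1}^\top\cdots O_{j,s}^\top y\mid\tau]\big\|^2\le\big\|Y_{j,i}^\top\,\mathbb E[R_{j,i}^\top\mid\tau]\,\bar y\big\|^2\le\mathbb E\big[\|Y_{j,i}^\top R_{j,i}^\top\bar y\|^2\,\big|\,\tau\big].$$

Sum over $j$ and average over $i$. Then (10), (11) and Cauchy–Schwarz yield

$$\mathbb E\big\|\mathbb E[h\mid\tau]\big\|^2\le\mathbb E[\bar y^\top\bar S\bar y]\le C\,\frac qp\Big(1+\frac{qL}{sp}\Big).$$

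By (9), the prior has level at least

$$\frac{c\,Lk}{q\,(1+qL/(sp))}.$$

If $s=\lfloor L/4\rfloor$, then $qL/(sp)\le21$, and the level is at least $cLk/q$. Otherwise $s=\lfloor p/k'\rfloor$, so $ks\ge p/2$, and the level is at least $c\min\{Lk/q,\ n^2/q^2\}$.

The same law also has level $1$ with $h=g$. It therefore yields a hard prior of level $c\bar\kappa$, and Lemma A.2 finishes the proof. ∎

### A.5 From Estimation to Learning (Theorem 5.4)

We prove two statements, valid in each model.

- **(i)** An unbiased estimator with factor $\kappa$ gives $\limsup TR_T\le\kappa G^2/\lambda^2$.
- **(ii)** A hard prior of level $\kappa$ gives $\liminf TR_T\ge\kappa G^2/\lambda^2$.

The theorem follows by applying them to the estimators and priors of Sections A.1–A.4.

**Proof of (i).** This is the usual analysis of projected stochastic gradient descent, keeping the leading constant. Start from $w^{1}=0$, and let $w^{t+1}$ be the projection onto $\mathcal W$ of

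$$(1-1/t)\,w^t-\hat g^t/(\lambda t),$$

where $\hat g^t$ estimates $\nabla f(w^t;\xi_t)$. Put $e_t=\mathbb E\|w^t-w^*\|^2$.

Since $\nabla F(w^*)=-\lambda w^*$, the error before projection is

$$(1-1/t)(w^t-w^*)-\frac{\hat g^t-\nabla F(w^*)}{\lambda t}.$$

By unbiasedness and convexity, the cross term in its squared norm has nonpositive mean. Splitting $\hat g^t$ into its conditional mean and noise gives

$$t^2e_{t+1}\le(t-1)^2e_t+\lambda^{-2}\big(\kappa G^2+\min\{4G^2,\beta^2e_t\}\big).$$

Summing once shows that $e_{t+1}\le(\kappa+4)G^2/(\lambda^2t)$. Substituting this and summing again gives $T^2e_{T+1}\le T\kappa G^2/\lambda^2+O(\log T)$, uniformly over the class.

**Proof of (ii).** We bound the trace of the Fisher information and apply the van Trees argument (Gill and Levit, 1995). Barnes et al. (2020) use this strategy for communication constraints.

**Step 1 (tilting the prior).** Rescale $J_L$ so that $\mathbb E\|g\|^2=G^2$. Both $A$ and $\sqrt{I(h)}$ are continuous in $h\in L^2$. Replacing $h$ by $h\mathbf 1\{\|h\|\le H\}$ for large $H$ therefore costs arbitrarily little in the level, and it preserves symmetry. So assume $\|h\|\le H$.

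Fix $\delta\in(0,1)$. For $\|\theta\|\le\delta/H$, let $\mathbb P_\theta$ have density $1+\langle\theta,h\rangle$ with respect to the prior. By symmetry, this is a probability law, and

$$\mathbb E_\theta\|g\|^2=G^2,\qquad \mu(\theta):=\mathbb E_\theta g=\mathbb E[gh^\top]\theta,\qquad\operatorname{div}\mu=A .$$

**Step 2 (hiding the clean pass).** An example consists of $J\sim\mathbb P_\theta$ and independent offsets $o_1,\dots,o_{L+1}$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Set

$$\phi_1=o_1,\qquad\phi_{\ell+1}(z)=o_{\ell+1}+J_\ell(z-o_\ell).$$

Then $f(w)=o_{L+1}+\langle g,w\rangle$. The distribution belongs to our class, and $w^*=-\mu(\theta)/\lambda$.

A clean pass at $w\in\mathcal W$ returns the offsets plus a shift whose norm is at most some finite $C(J)$. Removing these shifts changes the joint law of $\theta$ and the output by at most $2T\,\mathbb E\min\{1,C(J)/\sigma\}$ in total variation. For fixed $T$, this tends to zero as $\sigma\to\infty$, uniformly over learners.

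We may assume that the output lies in $\mathcal W$, so its squared error is bounded. Without the shifts, clean passes are independent noise. It therefore suffices to bound the Bayes risk of learners that receive no clean passes.

**Step 3 (Fisher information).** Let $\tau$ be the whole transcript. Let $h_t$ be the vector $h$ of example $t$, and put $\bar h_t=\mathbb E_0[h_t\mid\tau]$. Each answer involves one example, so the examples are independent given $\tau$. The likelihood ratio of $\tau$ is thus

$$\mathcal L_\theta=\prod_t\big(1+\langle\theta,\bar h_t\rangle\big).$$

Its score is $\sum_ts_t$, where $s_t=\bar h_t/(1+\langle\theta,\bar h_t\rangle)$.

For $t\ne u$, conditional independence and $\mathbb E_0h_t=0$ give

$$\mathbb E_\theta\langle s_t,s_u\rangle=\mathbb E_0\Big[\langle h_t,h_u\rangle\prod_{v\ne t,u}(1+\langle\theta,h_v\rangle)\Big]=0 .$$

In the same way, $\mathbb E_\theta s_t=0$. For the diagonal terms,

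$$\mathbb E_\theta\|s_t\|^2\le\frac1{1-\delta}\,\mathbb E_0\Big[\|\bar h_t\|^2\prod_{v\ne t}(1+\langle\theta,h_v\rangle)\Big]\le\frac{I(h)}{1-\delta}.$$

To see the last inequality, note that the product is the density of an experiment in which example $t$ follows the prior and the others follow $\mathbb P_\theta$. In that experiment, $\bar h_t$ is still the conditional mean of $h_t$. Treating the other examples as internal randomness turns the learner into an admissible method for example $t$, whose transcript determines $\tau$.

**Step 4 (van Trees).** Draw $\theta$ from a smooth density $\pi$, supported in $\|\theta\|\le\delta/H$, with $I_\pi=\mathbb E\|\nabla\log\pi\|^2<\infty$. Put $\hat\mu=-\lambda\hat w$. Integration by parts gives

$$\mathbb E\Big\langle\hat\mu-\mu(\theta),\ \sum_ts_t+\nabla\log\pi\Big\rangle=\mathbb E_0\int\big\langle\hat\mu-\mu(\theta),\nabla_\theta(\mathcal L_\theta\pi)\big\rangle\,d\theta=A .$$

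By Cauchy–Schwarz and Steps 2 and 3,

$$\lambda^2R_T\ge\frac{A^2}{T\,I(h)/(1-\delta)+I_\pi}.$$

Since $I(h)\le A^2/(\kappa G^2)$, we obtain $\liminf TR_T\ge(1-\delta)\kappa G^2/\lambda^2$. Letting $\delta\to0$ proves (ii). ∎
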